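# The multi-armed bandit problem with an unknown base measure: efficiency for multi-parameter and structured families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan (2020) showed that the Lai–Robbins regret bound can be attained when the rewards come from a one-dimensional exponential family whose base measure is not specified. Later subsampling procedures have the same scope. For families with several parameters, and for arms whose parameters are related, efficient procedures have relied on a specified family. We remove this requirement. Given a sufficient statistic of any finite dimension and any closed semi-algebraic relation among the arms, a single procedure attains the Graves–Lai bound of every regular exponential family with that statistic, as if the base measure were known. This holds at every parameter value, with no assumption of compactness, of a unique optimal arm, or of continuity of the bound. Counterexamples show that neither regularity nor semi-algebraicity can simply be dropped.

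## 1. Introduction

The smallest regret that a uniformly good allocation procedure can have in a one-parameter family was identified by Lai and Robbins (1985). Burnetas and Katehakis (1996) found the corresponding constant for multi-parameter families. Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997) found it for structured problems, in which sampling one arm is informative about the others. These constants are built from Kullback–Leibler (KL) information numbers, which the classical procedures compute from a specified model.

Chan (2020), developing the subsampling idea of Baransi, Maillard and Mannor (2014), showed that the model need not be fully specified. By his Theorem 1, the subsample-mean comparison (SSMC) procedure attains the Lai–Robbins bound for densities $e^{\theta y-\psi(\theta)}f(y;0)$, whatever $f(\cdot;0)$ may be. Baudry, Kaufmann and Maillard (2020) and Baudry, Russac and Cappé (2021) obtained this guarantee with other subsampling schemes and with less memory. In all three theorems the family has one parameter, the reward is its sufficient statistic, and no relation among the arms is used. Chan's Theorem 2 treats one two-parameter family, the normal, by a separate procedure designed for it.

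For specified models much more is known. Cowan, Honda and Katehakis (2018) settled the normal case, and Maillard (2018) proved boundary crossing inequalities for multi-parameter exponential families. Ramdas (2026) characterized the classes $\mathcal L$ for which the Burnetas–Katehakis bound is attainable throughout the product model $\mathcal L^K$. An unknown base measure shared by the arms does not give a product model. Efficient procedures for structured problems appear in Graves and Lai (1997), Lattimore and Szepesvári (2017), Combes, Magureanu and Proutiere (2017), Degenne, Shao and Koolen (2020), Dong and Ma (2023) and Van Parys and Golrezaei (2024). They work with specified likelihoods or a given finite support, under conditions such as compactness, a unique optimal arm or continuity of the optimal allocation.

We propose here a tilted-sample comparison (TSC) procedure that lifts the three restrictions together. The sufficient statistic may have any finite dimension, the reward may be any square-integrable function of the observation, and the arms may satisfy any closed semi-algebraic relation. The base measure stays unknown, and to first order this costs nothing. To our knowledge this is the first efficiency theorem with an unspecified base measure for either multi-parameter or structured exponential families.

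Section 2 sets up the problem and defines TSC, and Section 3 states its efficiency. Section 4 shows what fails without our conditions. Examples are in Section 5, a discussion in Section 6 and the proofs in Section 7.

## 2. Tilted-sample comparisons

Arm $k$, $1\le k\le K$, yields i.i.d. observations $X_{k1},X_{k2},\ldots$ in a measurable space $\mathcal X$, independently of the other arms. An observation $x$ earns the reward $r(x)$. The law of $X_{kt}$ is $P_{\theta_k}$, where

$$P_\theta(dx)=e^{\theta\cdot T(x)-\psi(\theta)}\nu(dx),\qquad \theta\in\Theta=\{\theta\in\mathbb R^d:\psi(\theta)<\infty\},\tag{2.1}$$

and $\psi(\theta)=\log\int e^{\theta\cdot T}d\nu$. The measurable functions $T:\mathcal X\to\mathbb R^d$ and $r:\mathcal X\to\mathbb R$ are known. The $\sigma$-finite measure $\nu$ is unknown, and therefore so are $\psi$, $\Theta$ and the mean function $\mu(\theta)=E_\theta r(X)$.

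Write $\mu_k=\mu(\theta_k)$, $\mu_*=\max_k\mu_k$, $\Delta_k=\mu_*-\mu_k$ and $\Xi=\{k:\Delta_k=0\}$. If $N_k$ of the first $N$ observations come from arm $k$, the regret is $R_N=\sum_k\Delta_kEN_k$.

Relations among the arms are described by a known set $\mathcal S\subset(\mathbb R^d)^K\times\mathbb R^K$. For $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_K)$ put $\mu(\boldsymbol\lambda)=(\mu(\lambda_1),\ldots,\mu(\lambda_K))$. Call $\boldsymbol\lambda\in\Theta^K$ *admissible* if $(\boldsymbol\lambda,\mu(\boldsymbol\lambda))\in\mathcal S$. The true $\boldsymbol\theta$ is assumed admissible. The problem is *unstructured* when $\mathcal S$ is the whole space.

Replacing $\nu$ by one of the $P_\theta$ translates all parameters by a common vector and does not change the family. We therefore always take $\mathcal S$ to be invariant under a common translation of $\lambda_1,\ldots,\lambda_K$. Our conditions are the following.

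**(C1)** The family is regular and minimal: $\Theta$ is open, and $T$ is not $\nu$-a.e. confined to an affine hyperplane.

**(C2)** $E_\theta r(X)^2<\infty$ for all $\theta\in\Theta$.

**(C3)** $\mathcal S$ is closed and semi-algebraic. The latter means that it is a finite union of sets defined by finitely many polynomial equations and inequalities.

If $r$ is a polynomial in $T$, then (C2) follows from (C1). Under (C1) and (C2), $\psi$ and $\mu$ are real analytic on the convex set $\Theta$, and the Hessian of $\psi$ is positive definite; see Brown (1986, Chapter 2). The KL-information of $P_\theta$ relative to $P_\lambda$ is

$$D(\theta|\lambda)=\psi(\lambda)-\psi(\theta)-(\lambda-\theta)\cdot\nabla\psi(\theta).$$

Let

$$\Lambda=\{\boldsymbol\lambda\text{ admissible}:\ \lambda_\ell=\theta_\ell\text{ for all }\ell\in\Xi,\ \max_k\mu(\lambda_k)>\mu_*\}.$$

These are the configurations that overturn the optimal arms and cannot be detected by sampling them. Define

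$$F=\Big\{(\eta_k)_{k\notin\Xi}\ge0:\ \sum_{k\notin\Xi}\eta_kD(\theta_k|\lambda_k)\ge1\text{ for all }\boldsymbol\lambda\in\Lambda\Big\},\qquad c_*=\inf_{\eta\in F}\sum_{k\notin\Xi}\eta_k\Delta_k.$$

Fix $\nu$. A procedure, which may depend on $\nu$, is *uniformly good* if $R_N=o(N^a)$ for every $a>0$ and every admissible $\boldsymbol\theta$. The Graves–Lai bound, whose short proof is recalled in Appendix A, says that such a procedure has

$$\liminf_{N\to\infty}R_N/\log N\ge c_*.\tag{2.2}$$

We call a procedure *efficient* for $\nu$ if $R_N/\log N\to c_*$ at every admissible $\boldsymbol\theta$.

### 2.1. Review of existing methods

When $\nu$ is known, the usual route to (2.2) has three steps. One estimates $\boldsymbol\theta$, samples according to the estimated minimizer $\eta$, and verifies the apparent best arm by a likelihood ratio test at level about $1/N$. We follow this outline, which goes back to Agrawal et al. (1989) and Graves and Lai (1997). Each of its steps requires $\psi$ and $\mu$.

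SSMC requires neither. It samples a challenger with $n$ observations whenever some run of $n$ consecutive observations of the leading arm has an average no larger than the challenger's. The long record of the leader thus stands in for the model. We take this use of the leader from Chan (2020), along with a forced sample of order $\sqrt{\log N}$ from each arm.

To extract more from that record we reweight it exponentially. This is the nonparametric tilting of Efron (1981), familiar from density ratio models (Qin and Zhang, 1997). As in Ramdas (2026), our test needs to be valid only eventually at each fixed configuration, and the final choice among the retained arms uses clipped means. We accumulate planned allocations as in Garivier and Kaufmann (2016) and Degenne and Koolen (2019).

### 2.2. The procedure

TSC runs in stages $j=1,2,\ldots$. Stage $j$ uses

$$m_j=\lceil e^j\rceil,\quad v_j=\lceil j^{1/2}\rceil,\quad b_j=j^{1/3},\quad \epsilon_j=j^{-1/10},\quad \delta_j=1/\log(j+1).$$

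Let $B_j=\{\lambda\in\mathbb R^d:|\lambda|\le b_j\}$ and $\chi_j(x)=\mathbf 1\{|T(x)|\le b_j\}$, and let $r_j$ be $r$ clipped to $[-b_j,b_j]$.

Each stage has a leader $\zeta=\zeta^j$, with $\zeta^1=1$. From its first $m_j$ observations we form the weights $w_t(\lambda)=\chi_j(X_{\zeta t})e^{\lambda\cdot T(X_{\zeta t})}$ and the estimates

$$\hat\psi(\lambda)=\log\Big[\frac1{m_j}\sum_{t\le m_j}w_t(\lambda)\Big],\qquad \hat\mu(\lambda)=\frac{\sum_{t\le m_j}r_j(X_{\zeta t})w_t(\lambda)}{\sum_{t\le m_j}w_t(\lambda)}.\tag{2.3}$$

If all weights vanish, set $\hat\psi=\hat\mu=0$. In (2.3) parameters are measured from that of the leader. For the first $n$ observations of arm $k$ let

$$L_{kn}(\lambda)=\frac1n\sum_{t\le n}\chi_j(X_{kt})[\lambda\cdot T(X_{kt})-\hat\psi(\lambda)],\qquad \hat D_{kn}(\lambda)=\max_{B_j}L_{kn}-L_{kn}(\lambda).$$

The function $\hat D_{kn}$ is convex, and non-negative on $B_j$. To *fill* an arm to $n$ is to sample it until it has at least $n$ observations, counting those from earlier stages.

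**Tilted-sample comparison (TSC), stage $j$.**

1. Fill the leader to $m_j$ and compute (2.3).

2. Fill every arm to $v_j$. Let $\hat\theta_k$ maximize $L_{kv_j}$ over $B_j$, and put
$$\hat\Delta_k=\max_i\hat\mu(\hat\theta_i)-\hat\mu(\hat\theta_k),\qquad \hat\Xi=\{k:\hat\Delta_k\le\delta_j\}.$$
Let $A_j$ be the set of $\boldsymbol\lambda\in B_j^K$ such that
$$\operatorname{dist}\big((\boldsymbol\lambda,\hat\mu(\boldsymbol\lambda)),\mathcal S\big)\le\epsilon_j,\qquad \max_k\hat\mu(\lambda_k)\ge\max_{\ell\in\hat\Xi}\hat\mu(\lambda_\ell)+\delta_j.\tag{2.4}$$

3. Let $(\eta^j_k)_{k\notin\hat\Xi}$ minimize $\sum_{k\notin\hat\Xi}\eta_k\hat\Delta_k$ over $0\le\eta_k\le j$, subject to
$$\sum_{k\notin\hat\Xi}\eta_k\hat D_{kv_j}(\lambda_k)\ge1\quad\text{for all }\boldsymbol\lambda\in A_j\text{ with }\max_{\ell\in\hat\Xi}\hat D_{\ell v_j}(\lambda_\ell)\le\epsilon_j.\tag{2.5}$$
Set $\eta_k^j=0$ if $k\in\hat\Xi$ or if the constraints cannot be met. Let $H_k^j=\eta_k^1+\cdots+\eta_k^j$.

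4. For $u=v_j,v_j+1,\ldots,j^2$ in turn, put $n_k=j^2$ for $k\in\hat\Xi$ and $n_k=\lceil H_k^j\rceil+u$ for $k\notin\hat\Xi$. Fill each arm $k$ to $n_k$ and check whether
$$\sum_{k=1}^Kn_k\hat D_{kn_k}(\lambda_k)\ge j+j^{1/2}\quad\text{for all }\boldsymbol\lambda\in A_j.\tag{2.6}$$
Stop at the first $u$ for which this holds, and declare the arms in $\hat\Xi$ finalists. If it holds for no $u$, all arms are finalists.

5. The next leader $\zeta^{j+1}$ is the finalist with the largest value of $j^{-2}\sum_{t\le j^2}r_j(X_{kt})$.

Ties are resolved by least norm in steps 2 and 3, and by least index in step 5. Since $H_k^j\le j^2$, every sample size used in steps 2–5 lies in $[v_j,2j^2]$. The procedure depends on $T$, $r$ and $\mathcal S$, but not on $\nu$ or $N$.

### 2.3. Comparison of TSC with SSMC

The remarks here are motivation only. When $d=1$, $r=T$ and there is no structure, the hardest alternative for an inferior arm is that it has the leader's own law. Subsamples of the leader simulate that law directly.

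With several parameters the hardest alternative is usually the law of no arm. For normal rewards it has mean $\mu_*$ and variance $\sigma_k^2+\Delta_k^2$. With structure it can involve several arms at once. Tilting the leader's sample gives access to all these laws.

A second difficulty is that $c_*$ can be discontinuous, so that a small error in $\hat\mu$ may create alternatives far from $\Lambda$. The two tolerances in (2.4) deal with this. Every positive power of $\epsilon_j$ is $o(\delta_j)$, and Łojasiewicz's inequality then places each relevant point of $A_j$ close to a true member of $\Lambda$.

## 3. Efficiency

**Theorem 1.** *Let $T$ and $r$ be given and let $\mathcal S$ satisfy (C3). For every $\nu$ satisfying (C1) and (C2), and every admissible $\boldsymbol\theta$, TSC has*
$$\lim_{N\to\infty}\frac{R_N}{\log N}=c_*.$$
*Thus one procedure is efficient for all these base measures.*

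Here $c_*$ is the lower bound for procedures that are told $\nu$. The rewards and $\Theta$ may be unbounded, and there may be several optimal arms with different laws.

Without structure the conclusion holds arm by arm. Let
$$I_k=\inf\{D(\theta_k|\lambda):\lambda\in\Theta,\ \mu(\lambda)>\mu_*\},$$
with the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

**Theorem 2.** *In the unstructured problem, under (C1) and (C2), TSC has*
$$\lim_{N\to\infty}\frac{EN_k}{\log N}=\frac1{I_k},\qquad k\notin\Xi.\tag{3.1}$$
*If $d=1$ and $r=T$, then (3.1) holds for every non-degenerate family (2.1), regular or not, provided the $\theta_k$ are interior points of $\Theta$.*

In the last case $I_k=D(\theta_k|\theta_*)$ with $\theta_*=\max_k\theta_k$. This is the bound of Chan's Theorem 1, at all interior parameter values. The bound of his Theorem 2 is another special case; see Example 1.

## 4. Limits to efficiency

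The statistic $T$ cannot be left unspecified in the way $\nu$ is. Consider normal arms with unit variances. Efficiency for $T(y)=y$ requires $EN_k\sim2\log N/\Delta_k^2$, whereas efficiency for $T(y)=(y,y^2)$ requires $EN_k\sim2\log N/\log(1+\Delta_k^2)$. No procedure does both.

The conditions on $\mathcal S$ and $\Theta$ also have a real role.

**Theorem 3.** *Let $K=2$, $d=1$ and $T(x)=r(x)=x$.*

*(a) There is a closed set $\mathcal S$ for which no procedure is efficient, even if $\nu$ is known to be standard normal.*

*(b) In the unstructured problem, no procedure is efficient for all non-degenerate $\nu$ satisfying (C2), when $\Theta$ is not required to be open.*

In the example for (b) the optimal parameter is sometimes the right endpoint of $\Theta$, so that $c_*=0$. There is thus no conflict with Chan's upper bound. Both parts use a Baire category argument of the kind that Ramdas (2026) applied to a nonparametric product model.

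## 5. Examples

**Example 1 (two parameters).** Let $r(y)=y$ and $T(y)=(y,y^2)$, without structure. If $\nu$ is Lebesgue measure, the arms are normal with unequal variances and $I_k=\frac12\log(1+\Delta_k^2/\sigma_k^2)$. The same procedure is efficient for normal laws truncated to a common unknown bounded interval, for discrete normal laws on an unknown lattice, and for arbitrary laws with a common unknown three-point support.

The statistics $(y,\log y)$, $(\log y,\log(1-y))$ and $(\log y,\log^2y)$ give the gamma, beta and lognormal families with both parameters unknown. Each family may also be multiplied by an unknown weight function bounded away from $0$ and $\infty$.

**Example 2 (surrogate responses).** Let $X=(Z,Y)$ and $r(X)=Y$, and let $T$ depend on $Z$ only. The conditional law of $Y$ given $Z$ is then common to all arms and unknown, and $\mu(\theta)$ need not be monotone.

Suppose it happens that $Z\sim N(\theta_k,1)$, $T=Z$, and $Y$ equals $Z$ plus independent $N(0,\sigma^2)$ noise. Then TSC has $R_N\sim\sum_{k\notin\Xi}2\log N/\Delta_k$. The regret of SSMC applied to the rewards is asymptotically $1+\sigma^2$ times as large.

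**Example 3 (regression and shape constraints).** Condition (C3) holds for each of the following:

- linear means $\mu_k=z_k\cdot\beta$, with or without a bound on the number of non-zero coefficients;
- canonical regression $\theta_k=\alpha+\beta^{\top}z_k$;
- Lipschitz constraints $|\mu_k-\mu_\ell|\le a_{k\ell}$;
- a bound on the rank of a matrix of means.

In each case TSC attains the constant of the true family without being told which family it is.

**Example 4 (unimodal means).** Let $d=1$ and $r=T$. Suppose that $\mu_1,\ldots,\mu_K$ is known to be non-decreasing up to some index and non-increasing after it, and that the optimal arm $\ell$ is unique. Every member of $\Lambda$ raises a neighbour of $\ell$ to at least $\mu_*$. Raising one neighbour alone to just above $\mu_*$ is admissible. Hence
$$c_*=\sum_{|k-\ell|=1}\frac{\Delta_k}{D(\theta_k|\theta_\ell)},$$
the form found for Bernoulli arms by Combes and Proutiere (2014). TSC attains it in every regular family, while SSMC pays the corresponding sum over all $K-1$ inferior arms.

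## 6. Discussion

The base measure is infinite-dimensional, but any one arm determines the whole family, and an optimal arm can be sampled without regret. This explains why ignorance of $\nu$ is free. It also suggests why regularity matters. Under (C1), KL-balls are compact subsets of the open set $\Theta$, and on such sets the tails that the leader has not yet revealed are negligible.

Semi-algebraicity is used only to produce the point $\boldsymbol\lambda'$ in Lemma 4. Suppose $\mathcal S$ is merely closed. The limit points, as $j\to\infty$, of the configurations in Case 2 of that proof are admissible, agree with $\boldsymbol\theta$ on $\Xi$, and have $\max_{k\notin\Xi}\mu(\lambda_k)\ge\mu_*$. Theorem 1 therefore remains true at any $\boldsymbol\theta$ for which all such configurations lie in the closure of $\Lambda$.

Our results are first-order and pointwise. The tuning sequences were chosen to keep the proofs short, and steps 3 and 4 involve optimization problems that need not be easy. We make no claim about performance at moderate $N$. In its own setting SSMC remains the simpler procedure.

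## 7. Proofs of Theorems 1–3

We prove five supporting lemmas under (C1)–(C3), and then the theorems in Sections 7.1–7.3. We may assume that some arm is inferior.

Fix a stage $j$ and an arm $i$. The quantities $\hat\psi$, $\hat\mu$, $\hat D_{kn}$, $A_j$ and $\eta^j$ that would be computed if $i$ were the leader are functions of the array $(X_{kt})$. When studying them we take $\nu=P_{\theta_i}$, so that $\theta_i=0$. This translation does not affect $\mathcal S$, the information numbers, $F$ or $c_*$. All good events below are intersected over the $K$ choices of $i$, so we never condition on the identity of the leader.

The terms $O(\cdot)$ and $o(\cdot)$ and the phrase "for large $j$" refer to non-random bounds. They may depend on the model, on $\boldsymbol\theta$ and on constants fixed in the statement concerned.

Lemma 1 shows that the leader's sample recovers the family, and Lemma 2 that inferior leaders contribute bounded regret. Lemmas 3–5 show that the plans $\eta^j$ are nearly optimal and nearly sufficient for (2.6). Let
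$$\psi^\circ(\lambda)=\log\int\chi_je^{\lambda\cdot T}d\nu,\qquad \mu^\circ(\lambda)=e^{-\psi^\circ(\lambda)}\int r_j\chi_je^{\lambda\cdot T}d\nu.$$

**Lemma 1.** *There are events $E_j$ with $P(E_j^c)=O(e^{-2j})$ on which, for large $j$,*
$$\sup_{B_j}\big(|\hat\psi-\psi^\circ|+|\hat\mu-\mu^\circ|\big)\le e^{-j/4}.\tag{7.1}$$
*On $E_j$ we also have, for each compact $Q\subset\Theta$,*
$$\sup_Q\big(|\hat\psi-\psi|+|\hat\mu-\mu|\big)=O(j^{-1/3}).\tag{7.2}$$

**Proof.** On $B_j$ the functions $w_t(\lambda)$ and $r_j(X_{it})w_t(\lambda)$, and their Lipschitz constants in $\lambda$, are bounded by $b_j^2e^{b_j^2}=e^{o(j)}$. Take an $e^{-j}$-net of $B_j$ with $e^{O(j)}$ points. By Hoeffding's inequality, at a given point of the net, each of the two averages over $t\le m_j$ differs from its expectation by more than $\frac12e^{-j/3}$ with probability at most $2\exp(-e^{j/3-o(j)})$.

Let $E_j$ be the event that no such deviation occurs. On $E_j$, for large $j$, both averages are within $e^{-j/3}$ of their expectations throughout $B_j$. Since $Ew_t(\lambda)\ge\frac12e^{-b_j^2}$ for large $j$ and $|\mu^\circ|\le b_j$, the left side of (7.1) is at most $e^{-j/3+o(j)}$.

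A neighbourhood of $Q$ lies in the convex hull of finitely many points $\lambda^{(s)}\in\Theta$, and on this hull $e^{\lambda\cdot T}\le\sum_se^{\lambda^{(s)}\cdot T}$. Hence $E_\lambda r^2$ and, for some $a>0$, $E_\lambda e^{a|T|}$ are bounded on $Q$. In particular $p_\lambda:=P_\lambda(|T|>b_j)=O(e^{-ab_j})$ uniformly on $Q$.

Now $\psi^\circ(\lambda)-\psi(\lambda)=\log(1-p_\lambda)$. Also $\mu^\circ(\lambda)=E_\lambda(r_j\mid |T|\le b_j)$, so
$$|\mu^\circ(\lambda)-\mu(\lambda)|\le2b_jp_\lambda+E_\lambda r^2/b_j.$$
As $Q\subset B_j$ for large $j$, (7.2) follows from (7.1). $\square$

**Lemma 2.** $\sum_jm_jP(\zeta^j\notin\Xi)<\infty$.

**Proof.** There are two ways for $\zeta^{j+1}$ to be inferior.

*Case 1: some finalist at stage $j$ is optimal.* Then the clipped average of an inferior arm in step 5 is at least that of an optimal arm. Since $Er_j(X_{k1})\to\mu_k$, Hoeffding's inequality bounds the probability of this by $O(e^{-aj^2/b_j^2})=O(e^{-aj^{4/3}})$ for some $a>0$.

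*Case 2: no finalist is optimal.* Then $\hat\Xi\cap\Xi=\emptyset$, and (2.6) holds for some $\mathbf n=(n_1,\ldots,n_K)$ with all $n_k\le2j^2$. On $E_j$ we have $\hat\mu(\theta_k)=\mu_k+O(j^{-1/3})$. Since $\boldsymbol\theta$ is admissible, $j^{-1/3}=o(\epsilon_j)$ and $\delta_j\to0$, it follows that $\boldsymbol\theta\in A_j$ for large $j$. Therefore
$$\sum_kn_k\hat D_{kn_k}(\theta_k)\ge j+j^{1/2}.\tag{7.3}$$

For non-random $\boldsymbol\lambda$ and $\mathbf n$ define
$$W(\boldsymbol\lambda,\mathbf n)=\sum_k\sum_{t\le n_k}\chi_j(X_{kt})\big[(\lambda_k-\theta_k)\cdot T(X_{kt})-\psi^\circ(\lambda_k)+\psi^\circ(\theta_k)\big].$$
The summands are independent, and the exponential of each has expectation
$$P_{\theta_k}(|T|>b_j)+e^{\psi^\circ(\theta_k)-\psi(\theta_k)}=1.$$
Hence $P(W(\boldsymbol\lambda,\mathbf n)\ge x)\le e^{-x}$.

Let $\mathcal N\subset B_j$ be a $j^{-3}$-net with $O(j^{4d})$ points. Each summand is $2b_j$-Lipschitz in $\lambda_k$, because $|\nabla\psi^\circ|\le b_j$. By (7.1), the left side of (7.3) is at most
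$$\max_{\boldsymbol\lambda\in\mathcal N^K}W(\boldsymbol\lambda,\mathbf n)+2Kj^2(2b_jj^{-3}+2e^{-j/4}).$$
The last term is below 1 for large $j$. A union bound over the leader, $\mathbf n$ and $\boldsymbol\lambda$ shows that Case 2 has probability at most
$$P(E_j^c)+K(2j^2|\mathcal N|)^Ke^{1-j-j^{1/2}}.$$

In both cases the bound remains summable after multiplication by $m_{j+1}$. $\square$

Let $\bar T_{kn}=n^{-1}\sum_{t\le n}T(X_{kt})$. Let $G_j$ be the event that $E_j$ occurs and that, for all $k$,
$$\max_{t\le2j^2}|T(X_{kt})|\le b_j,\qquad \max_{v_j\le n\le2j^2}|\bar T_{kn}-\nabla\psi(\theta_k)|\le j^{-1/8}.$$
The vector $T(X_{k1})$ has mean $\nabla\psi(\theta_k)$ and a finite exponential moment. The Markov and Bernstein inequalities thus give, for some $a>0$,
$$P(G_j^c)=O(j^2e^{-aj^{1/4}}).\tag{7.4}$$

For $M\ge2$ let $Q_k=\{\lambda:D(\theta_k|\lambda)\le M\}$ and $\mathbf Q=Q_1\times\cdots\times Q_K$. Set $D(\theta_k|\cdot)=\infty$ off $\Theta$. This function is convex, vanishes only at $\theta_k$, and is lower semicontinuous on $\mathbb R^d$ by Fatou's lemma. Hence $Q_k$ is a compact convex subset of $\Theta$. Since $\Theta$ is open, $D(\theta_k|\cdot)=M$ on the boundary of $Q_k$.

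**Lemma 3.** *Fix $M\ge2$. On $G_j$, for large $j$ and uniformly over $k$ and $v_j\le n\le2j^2$:*

*(a) $\sup_{\lambda\in Q_k}|\hat D_{kn}(\lambda)-D(\theta_k|\lambda)|=O(j^{-1/8})$;*

*(b) $\hat D_{kn}\ge M-1$ on $B_j\setminus Q_k$;*

*(c) $\hat\Delta_k=\Delta_k+O(j^{-1/16})$ and $\hat\Xi=\Xi$.*

**Proof.** On $G_j$ we have $L_{kn}(\lambda)=\lambda\cdot\bar T_{kn}-\hat\psi(\lambda)$. By (7.2), uniformly on $Q_k$,
$$L_{kn}(\theta_k)-L_{kn}(\lambda)=D(\theta_k|\lambda)+O(j^{-1/8}).$$
The left side is convex in $\lambda$, vanishes at $\theta_k$, and is at least $M-1$ on the boundary of $Q_k$. It is therefore at least $M-1$ outside $Q_k$. Thus the maximum of $L_{kn}$ over $B_j$ is attained in $Q_k$, and it exceeds $L_{kn}(\theta_k)$ by a non-negative amount that is $O(j^{-1/8})$. This proves (a) and (b).

By (a), $D(\theta_k|\hat\theta_k)=O(j^{-1/8})$. The Hessian of $\psi$ is uniformly positive definite on $Q_k$, so $|\hat\theta_k-\theta_k|=O(j^{-1/16})$. Since $\mu$ is Lipschitz on $Q_k$, (7.2) gives the first part of (c). The second part follows because $j^{-1/16}=o(\delta_j)$ and $\delta_j\to0$. $\square$

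Every $\boldsymbol\lambda\in\Lambda$ has $\mu(\lambda_k)>\mu_*$ for some $k\notin\Xi$. By continuity of $\mu$, this $\lambda_k$ lies outside a fixed neighbourhood of $\theta_k$. Hence
$$\kappa:=\min\Big\{1,\ \inf_{\boldsymbol\lambda\in\Lambda}\sum_{k\notin\Xi}D(\theta_k|\lambda_k)\Big\}>0.$$
In particular the convex set $F$ is non-empty and $c_*<\infty$. Put
$$M_0=1+(c_*+1)/\min_{k\notin\Xi}\Delta_k.$$
For a scalar $\gamma$, we write $\eta+\gamma$ for the vector with entries $\eta_k+\gamma$.

The next lemma uses Łojasiewicz's inequality in the following form (Bierstone and Milman, 1988, Theorem 6.4). *If $f$ and $g$ are continuous functions with subanalytic graphs on a compact subanalytic set, and $g=0$ wherever $f=0$, then $|g|\le C|f|^\rho$ for some $C,\rho>0$.*

We also use the standard closure properties of these sets (ibid., Section 3). Semi-algebraic and semi-analytic sets are subanalytic, as is the distance function to a subanalytic set. Sums and compositions of continuous subanalytic maps on compact sets are subanalytic.

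**Lemma 4.** *Fix $0<\gamma<1$. On $G_j$, for large $j$, the following holds. Suppose that $\eta\in F$ has entries at most $M_0$, that $v_j\le n_k\le2j^2$ for all $k$, and that $\boldsymbol\lambda\in A_j$ has $\hat D_{\ell n_\ell}(\lambda_\ell)\le\epsilon_j$ for all $\ell\in\Xi$. Then*
$$\sum_{k\notin\Xi}(\eta_k+\gamma)\hat D_{kn_k}(\lambda_k)\ge1+\gamma\kappa/2.\tag{7.5}$$

**Proof.** Take $M=1+2/\gamma$.

*Case 1: $\lambda_k\notin Q_k$ for some $k$.* By Lemma 3(b), $\hat D_{kn_k}(\lambda_k)\ge2/\gamma>\epsilon_j$. So $k\notin\Xi$, and the left side of (7.5) is at least 2.

*Case 2: $\boldsymbol\lambda\in\mathbf Q$.* On $\mathbf Q$ define
$$f(\boldsymbol\lambda)=\operatorname{dist}\big((\boldsymbol\lambda,\mu(\boldsymbol\lambda)),\mathcal S\big)+\sum_{\ell\in\Xi}D(\theta_\ell|\lambda_\ell).$$
Because $\mathcal S$ is closed, the zero set $Z$ of $f$ consists of the admissible points of $\mathbf Q$ that agree with $\boldsymbol\theta$ on $\Xi$. It contains $\boldsymbol\theta$.

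The set $\mathbf Q$ is compact and semi-analytic, and $\mu$ and $\psi$ are analytic on a neighbourhood of each $Q_k$. By (C3), $f$ is continuous and subanalytic, and so is $\operatorname{dist}(\cdot,Z)$. Łojasiewicz's inequality gives $\operatorname{dist}(\cdot,Z)\le Cf^\rho$ on $\mathbf Q$, with $C$ and $\rho$ not depending on $j$.

For our $\boldsymbol\lambda$, (2.4), (7.2) and Lemma 3(a) give $f(\boldsymbol\lambda)=O(\epsilon_j)$. Hence there is $\boldsymbol\lambda'\in Z$ with $|\boldsymbol\lambda'-\boldsymbol\lambda|=O(\epsilon_j^\rho)$. Recall that $\hat\Xi=\Xi$. The second inequality in (2.4), together with (7.2) and the Lipschitz continuity of $\mu$ on each $Q_k$, yields
$$\max_k\mu(\lambda_k')-\mu_*\ge\delta_j-O(j^{-1/3})-O(\epsilon_j^\rho).$$
The right side is positive for large $j$, so $\boldsymbol\lambda'\in\Lambda$. (If $\Lambda$ is empty, this shows that Case 2 does not occur.)

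By Lemma 3(a) and the bound on $\eta$, the left side of (7.5) equals
$$\sum_{k\notin\Xi}(\eta_k+\gamma)D(\theta_k|\lambda_k')+o(1).$$
The sum is at least $1+\gamma\kappa$, and (7.5) follows. $\square$

**Lemma 5.** *Fix $0<\gamma<1$. On $G_j$, for large $j$,*
$$\sum_{k\notin\Xi}\eta_k^j\Delta_k\le c_*+\gamma\qquad\text{and}\qquad\eta^j+\gamma\in F.$$

**Proof.** Choose $\eta^*\in F$ and $0<\gamma'<1$ with $\sum_{k\notin\Xi}(\eta_k^*+\gamma')\Delta_k<c_*+\gamma$. The entries of $\eta^*$ are at most $M_0$. By Lemma 4, applied with $\gamma'$ and all $n_k=v_j$, the vector $\eta^*+\gamma'$ satisfies the constraints of step 3 for large $j$. Thus
$$\sum_{k\notin\Xi}\eta_k^j\hat\Delta_k\le\sum_{k\notin\Xi}(\eta_k^*+\gamma')\hat\Delta_k.$$
Since $\hat\Delta_k/\Delta_k=1+o(1)$ for $k\notin\Xi$, the first claim follows. It implies that $\eta_k^j\le M_0-1$.

For the second claim take $M=1+2/\gamma$. If $\boldsymbol\lambda\in\Lambda\setminus\mathbf Q$, then $\gamma\sum_{k\notin\Xi}D(\theta_k|\lambda_k)\ge\gamma M>1$, as required.

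The set $\Lambda\cap\mathbf Q$ is totally bounded. It therefore has a finite subset $\Lambda_0$, not depending on $j$, such that each $\boldsymbol\lambda\in\Lambda\cap\mathbf Q$ has some $\boldsymbol\lambda^0\in\Lambda_0$ with
$$M_0\sum_{k\notin\Xi}|D(\theta_k|\lambda_k)-D(\theta_k|\lambda_k^0)|\le\gamma\kappa/2.$$
For large $j$, every $\boldsymbol\lambda^0\in\Lambda_0$ belongs to $A_j$ by (7.2). By Lemma 3(a) it also has $\hat D_{\ell v_j}(\lambda_\ell^0)=O(j^{-1/8})\le\epsilon_j$ for $\ell\in\Xi$. So (2.5) applies to it, and Lemma 3(a) gives
$$\sum_{k\notin\Xi}\eta_k^jD(\theta_k|\lambda_k^0)\ge1-\gamma\kappa/2.$$
Consequently, for all $\boldsymbol\lambda\in\Lambda\cap\mathbf Q$,
$$\sum_{k\notin\Xi}(\eta_k^j+\gamma)D(\theta_k|\lambda_k)\ge(1-\gamma\kappa)+\gamma\kappa=1.\qquad\square$$

### 7.1. Proof of Theorem 1

Fix $0<\gamma<1$. Choose $j_0$ so that for $j\ge j_0$ the conclusions of Lemmas 3–5 hold on $G_j$, and
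$$v_j\le\lceil3\gamma j\rceil\le j^2,\qquad\min\{j^2\epsilon_j,\ j(1+\gamma\kappa/2)\}\ge j+j^{1/2}.\tag{7.6}$$
Let $J_0$ be the least integer, not smaller than $j_0$, such that $G_j$ occurs for all $j\ge J_0$. Let $J_1=\lceil M_0/\gamma\rceil J_0$. By (7.4), $EJ_1^2<\infty$.

We claim that at every stage $j\ge J_1$, step 4 stops with $u\le\lceil3\gamma j\rceil$. Let $\bar\eta$ be the average of $\eta^{J_0},\ldots,\eta^j$. By Lemma 5 and the convexity of $F$, the vector $\bar\eta+\gamma$ lies in $F$ and has entries at most $M_0$. For $k\notin\Xi$,
$$H_k^j\ge j\bar\eta_k-J_0M_0\ge j(\bar\eta_k-\gamma).$$
At $u=\lceil3\gamma j\rceil$ we therefore have $n_k\ge j(\bar\eta_k+2\gamma)$ for $k\notin\Xi$, and $n_\ell=j^2$ for $\ell\in\Xi$.

Let $\boldsymbol\lambda\in A_j$. If $\hat D_{\ell n_\ell}(\lambda_\ell)>\epsilon_j$ for some $\ell\in\Xi$, the sum in (2.6) exceeds $j^2\epsilon_j$. Otherwise Lemma 4, with $\eta=\bar\eta+\gamma$, shows that the sum is at least $j(1+\gamma\kappa/2)$. By (7.6), inequality (2.6) holds in both cases. This proves the claim.

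At least $e^j$ observations have been taken by the end of stage $j$. The first $N$ observations are thus taken in stages $j\le J:=\lfloor\log N\rfloor+1$.

Outside step 1, an inferior arm $k$ is filled to at most $2J_1^2$ in stages before $J_1$. In a stage $j\ge J_1$ it is filled to at most $\lceil H_k^j\rceil+\lceil3\gamma j\rceil$. The stages before $J_0$ contribute at most $J_0^2$ to $H_k^j$. Hence
$$N_k\le3J_1^2+2+3\gamma J+\sum_{J_0\le j\le J}\eta_k^j+\sum_{j\ge1}m_j\mathbf 1\{\zeta^j=k\}.$$
Multiply by $\Delta_k$, sum over $k\notin\Xi$ and take expectations. By Lemmas 2 and 5,
$$R_N\le\Big(c_*+\gamma+3\gamma\sum_k\Delta_k\Big)J+O(1).$$
Letting $N\to\infty$ and then $\gamma\to0$ gives $\limsup R_N/\log N\le c_*$.

This holds at every admissible $\boldsymbol\theta$, so TSC is uniformly good. The reverse inequality is then (2.2). $\square$

### 7.2. Proof of Theorem 2

Without structure, $F=\{\eta:\eta_k\ge1/I_k\text{ for all }k\notin\Xi\}$. These inequalities are necessary because $\Lambda$ contains the configurations that change a single inferior arm to one with mean above $\mu_*$. They are sufficient because each $\boldsymbol\lambda\in\Lambda$ has $D(\theta_k|\lambda_k)\ge I_k$ for some $k\notin\Xi$.

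By Theorem 1 the vectors $(EN_k/\log N)_{k\notin\Xi}$ are bounded, and each limit point $\eta$ has $\sum_k\eta_k\Delta_k=c_*$. By Appendix A, $\eta\in F$. Hence $\eta_k=1/I_k$, which is (3.1).

Now let $d=1$ and $r=T$, with all $\theta_k$ interior to $\Theta$. Then $I_k=D(\theta_k|\theta_*)$ and $\kappa=\min(1,\min_{k\notin\Xi}I_k)$. The proof of Lemma 1 applies to compact subsets of the interior of $\Theta$. The proofs of Lemma 2 and of (7.4) are unchanged.

Parts (a) and (c) of Lemma 3 hold with $Q_k$ replaced by any compact interval in the interior of $\Theta$ that has every $\theta_i$ as an interior point. Indeed their proof needs only that $D(\theta_k|\cdot)$ is positive at the two endpoints. It remains to check Lemmas 4 and 5.

Let $\boldsymbol\lambda$ be as in Lemma 4 and let $\ell\in\Xi$. Convexity and $\hat D_{\ell n_\ell}(\lambda_\ell)\le\epsilon_j$ give $\lambda_\ell=\theta_*+o(1)$. Since $\hat\mu$ is now non-decreasing, (2.4) implies that $\lambda_k>\lambda_\ell$ for some $k\notin\Xi$. The convex function $\hat D_{kn_k}$ has its minimum at $\theta_k+o(1)$, so
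$$\hat D_{kn_k}(\lambda_k)\ge\hat D_{kn_k}(\lambda_\ell)=I_k+o(1).$$
As $\eta_k\ge1/I_k$, (7.5) follows.

The first claim of Lemma 5 follows as before. For the second, apply (2.5) to the configuration that moves $\theta_k$ alone to a fixed interior point $\theta'>\theta_*$. This gives $\eta_k^j\ge1/D(\theta_k|\theta')-o(1)$. If $\theta'$ is close enough to $\theta_*$, then $\eta_k^j+\gamma\ge1/I_k$ for large $j$. Section 7.1 and the limit point argument above now apply without change. $\square$

### 7.3. Proof of Theorem 3

By Baire's theorem, a finite pointwise limit of continuous functions on a non-empty compact metric space has a point of continuity. In each part we give a compact set of instances on which $c_*$ is nowhere continuous, while the arm means vary continuously and the arm laws vary continuously in total variation. For any procedure and fixed $N$, $R_N$ is then continuous on this set. So $R_N/\log N$ cannot converge to $c_*$ throughout it.

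(a) Enumerate the rationals of $[0,1]$ as $q_1,q_2,\ldots$. Let $\mathcal S$ require only that $(\mu_1,\mu_2)$ lie in the compact set
$$\{(x,-1):0\le x\le1\}\cup\{(x,x):0\le x\le1\}\cup\{(q_i,q_i+1/i):i\ge1\}.$$
Consider the instances $(x,-1)$, $0\le x\le1$. For irrational $x$, $\Lambda$ is empty and $c_*=0$. For $x=q_i$, $\Lambda$ has one element and
$$c_*=\frac{2(x+1)}{(x+1+1/i)^2}\ge\frac29.$$
Thus $c_*$ is nowhere continuous in $x$.

(b) Give the set of binary sequences $s=(s_2,s_3,\ldots)$ the product topology. Let $\nu_s$ put mass 1 at each of 0 and 1, and mass $s_ii^{-4}$ at each integer $i\ge2$. Take $\theta_1=0$ and $\theta_2=-1$. Condition (C2) holds for every $s$. By dominated convergence the arm laws, their means and the positive ratio $\Delta_2/D(\theta_2|\theta_1)$ are continuous in $s$. By compactness this ratio is at least some $a>0$.

If $s$ has finitely many ones, then $\Theta=\mathbb R$ and $c_*=\Delta_2/D(\theta_2|\theta_1)\ge a$. If it has infinitely many, then $\Theta=(-\infty,0]$, $\Lambda$ is empty and $c_*=0$. Both kinds of sequence are dense, so $c_*$ is nowhere continuous. $\square$

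## Appendix A. Showing (2.2)

This is the standard change-of-measure argument, in the form given by Garivier, Ménard and Stoltz (2019). Consider a uniformly good procedure and fix $\boldsymbol\lambda\in\Lambda$. Let $p_N$ and $q_N$ be the probabilities of $\{\sum_{\ell\in\Xi}N_\ell\ge N/2\}$ under $\boldsymbol\theta$ and $\boldsymbol\lambda$ respectively.

The arms in $\Xi$ are the optimal arms under $\boldsymbol\theta$, and are all inferior under $\boldsymbol\lambda$. By Markov's inequality, $p_N\to1$ and $q_N=o(N^{a-1})$ for all $a>0$. The chain rule and the data processing inequality for KL-information give
$$\sum_{k\notin\Xi}EN_k\,D(\theta_k|\lambda_k)\ge p_N\log(1/q_N)-\log2\ge[1-o(1)]\log N.$$
Hence every finite limit point of $(EN_k/\log N)_{k\notin\Xi}$ lies in $F$.

If the left side of (2.2) is finite, these vectors are bounded along a subsequence that attains it. A limit point along this subsequence gives (2.2). $\square$

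## References

Agrawal, R., Teneketzis, D. and Anantharam, V. (1989). Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automat. Control* **34** 258–267.

Baransi, A., Maillard, O.-A. and Mannor, S. (2014). Sub-sampling for multi-armed bandits. *Proc. ECML-PKDD*.

Baudry, D., Kaufmann, E. and Maillard, O.-A. (2020). Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS* **33**. arXiv:2010.14323.

Baudry, D., Russac, Y. and Cappé, O. (2021). On limited-memory subsampling strategies for bandits. *Proc. ICML*. arXiv:2106.10935.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67** 5–42.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS, Hayward.

Burnetas, A. and Katehakis, M. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* **17** 122–142.

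Chan, H. P. (2020). The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.* **48** 346–373. arXiv:1703.08285.

Combes, R., Magureanu, S. and Proutiere, A. (2017). Minimal exploration in structured stochastic bandits. *NeurIPS* **30**.

Combes, R. and Proutiere, A. (2014). Unimodal bandits: regret lower bounds and optimal algorithms. *Proc. ICML*.

Cowan, W., Honda, J. and Katehakis, M. (2018). Normal bandits of unknown means and variances. *J. Mach. Learn. Res.* **18**.

Degenne, R. and Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS* **32**.

Degenne, R., Shao, H. and Koolen, W. M. (2020). Structure adaptive algorithms for stochastic bandits. *Proc. ICML*. arXiv:2007.00969.

Dong, K. and Ma, T. (2023). Asymptotic instance-optimal algorithms for interactive decision making. *Proc. ICLR*.

Efron, B. (1981). Nonparametric standard errors and confidence intervals. *Canad. J. Statist.* **9** 139–158.

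Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *Proc. COLT*.

Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* **44** 377–399.

Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **35** 715–743.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6** 4–22.

Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *Proc. AISTATS*.

Maillard, O.-A. (2018). Boundary crossing probabilities for general exponential families. *Math. Methods Statist.* **27** 1–31.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* **84** 609–618.

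Ramdas, A. (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.

Van Parys, B. and Golrezaei, N. (2024). Optimal learning for structured bandits. *Management Sci.* **70**.
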